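# SKI Without Smoothness or Identifiability: Two-Sided Spectral Error Bounds for Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreno, Mei and Walters [1] accelerate Toeplitz Neural Networks by splitting each $n\times n$ Toeplitz matrix into a sparse part and a smooth part, and applying Structured Kernel Interpolation (SKI) with $r$ inducing points to the latter. Their error bound needs a smooth kernel, an invertible inducing matrix and an exactly identifiable sparse part. We remove all three assumptions. We first show that the error of their approximation is controlled by an operator norm of one derivative of the kernel. For decaying kernels this improves their bound by a factor of order $n\sqrt r$, and the later bound of [2] by a factor of order $n$. We then determine the SKI error of *every* Toeplitz matrix, up to constants depending only on the interpolation degree. A Toeplitz inducing matrix computed in $O(n)$ time is within a constant of the best possible one. Finally, we treat an unknown sparse part with $m$ arbitrarily placed diagonals, a case left open in [1]. Convex programming followed by sampling comes within a factor $1+\delta$ of the best sparse plus SKI approximation, using $O(m\delta^{-2}\log^3 n)$ diagonals.

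## 1 Introduction

Toeplitz Neural Networks (TNNs) [3] mix tokens by multiplying with matrices $\mathbf T_{ij}=k(i-j)$, where the kernel $k$ need not be symmetric or positive definite. SKI [4] replaces $\mathbf T$ by $\mathbf{WAW}^\top$. Here $\mathbf W$ is a sparse interpolation matrix, and the *core* $\mathbf A$ samples $k$ on $r$ inducing points with spacing $h$. A product then costs $O(n+r\log r)$.

Moreno, Mei and Walters [1] brought SKI to TNNs and analyzed $\mathbf E_{SKI}=\mathbf{WAW}^\top-\mathbf T_{r,opt}$, where $\mathbf T_{r,opt}$ is the best rank $r$ approximation. For degree $N$ interpolation and $|k^{(N+1)}|\le L$, their main theorem has the form
$$\|\mathbf E_{SKI}\|_2\le C_N\sqrt{nr}\,Lh^{N+1}(\sqrt n+\mu)+\|\mathbf E_{nyst}\|_2, \tag{1}$$
where $\mu$ contains the factor $1/\sigma_r(\mathbf A)$ and $\mathbf E_{nyst}$ is a Nyström error. This leaves three gaps: 1) the bound grows with $n$ even for decaying kernels, and has no matching lower bound; 2) it excludes the non-differentiable kernels that [1] implements; 3) it takes the sparse component as known.

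In this paper we measure smoothness in the spectral norm instead of entry by entry. This turns out to be necessary as well as sufficient for a small SKI error. Necessity is also what lets us search for an unknown sparse component, since the remainder of any good decomposition must be close to a polynomial on most short windows.

We make three contributions: 1) an upper bound for the approximation of [1] with no Nyström term, condition number or explicit dependence on $n$; 2) matching upper and lower bounds for every Toeplitz matrix and every core; 3) a $(1+\delta)$-optimal sparse plus SKI decomposition of an arbitrary Toeplitz matrix. Section 2 covers related work and Section 3 gives two algorithms. We state the results in Section 4, compare bounds on examples in Section 5 and conclude in Section 6.

## 2 Related

The closest papers are [1] and Moreno, Xiao and Mei [2], which has the best general spectral bound for SKI that we know of. It multiplies an entrywise error by $n$, giving $O(nh^3)$ for cubic convolution and $O(nLh^{N+1})$ in our setting. It also treats multivariate inputs, which we do not. Prefiltering before interpolation is standard in signal processing [5], and aliasing in particle mesh methods has been analyzed in mean square [6]. Toeplitz matrices generated by analytic functions are studied in [7].

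Also related are the direct and inverse theorems of approximation theory. We borrow Peano kernels, moduli of smoothness, glued one-sided averages, shifted partitions and telescoping local polynomial fits from that subject [8, 9]. Kolomoitsev and Lomako [10] describe the $L_p$ error of sampling operators by a smoothness term plus a discrete sampling term, and [11] extends this to Banach lattices. Our Theorem 2 has the same shape. However, the Toeplitz spectral norm is not a lattice norm of $k$, and SKI interpolates in two variables and does not return a Toeplitz matrix.

Robust Hankel recovery [12, 13] separates corrupted antidiagonals from a low-rank matrix under incoherence assumptions. It allows an unknown column space, while ours is fixed by $\mathbf W$ and we assume nothing about the input. Temlyakov [14] obtains near-best sparse trigonometric approximation in $L_p$, $2\le p<\infty$, with a logarithmic factor more terms. Our algorithm uses $\ell_1$ polynomial regression, as in [15], and Maurey's sampling method [16].

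## 3 Modeling Approach

We fix notation in Section 3.1, build a new core in 3.2 and search for the sparse component in 3.3.

### 3.1 Preliminaries: Toeplitz matrices and SKI

Fix $N\ge1$ and put $q=N+1$. All constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N$. Polynomials used as approximants have degree at most $N$.

Let $q\le r\le n+1$, $h=n/(r-1)$ and $p_a=(a-1)h$ for $a=1,\dots,r$. The spacing $h$ need not be an integer. Row $i$ of $\mathbf W\in\mathbb R^{n\times r}$ holds the Lagrange weights at $i$ of the $q$ closest inducing points, with ties broken to the left. These points lie within $Nh$ of $i$ and the weights are $O(1)$, so $\|\mathbf W\|_2\lesssim\sqrt h$ by the Schur test.

Let $D=\{-n+1,\dots,n-1\}$ be the set of lags. For a function $g$ write
$$\mathbf T(g)_{ij}=g(i-j),\qquad \mathbf A(g)_{ab}=g(p_a-p_b),\qquad (\mathcal K_gf)(x)=\int_0^n g(x-y)f(y)\,dy,$$
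where $\mathcal K_g$ acts on $L^2[0,n]$. Let $\Delta_du(x)=u(x+d)-u(x)$ and $\Delta=\Delta_1$.

**Definition 1.** The **spectral modulus** of $\mathbf T=\mathbf T(t)$ is
$$\omega(\mathbf T)=\max\Big\|\big((\Delta_{d_1}\cdots\Delta_{d_q}t)(i-j)\big)_{1\le i\le n-\bar d,\ 1\le j\le n}\Big\|_2,$$
over integers $1\le d_1,\dots,d_q\le h$ with $\bar d=d_1+\dots+d_q<n$.

### 3.2 A Filtered Core

Sampling a spiky kernel spreads a spike at a sampled lag over about $h$ diagonals. Algorithm 1 averages before it samples. Fix a smooth compactly supported $\eta$ that equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[\frac14,2]$.

**Algorithm 1: Filtered Core**

1. **Given** $t:D\to\mathbb R$, set $\tau=\max\{1,\lfloor h/(8q^2)\rfloor\}$ and
$$B_\pm f(x)=\frac1\tau\sum_{d=1}^\tau f(x\pm d),\qquad H_\pm=\mathrm{Id}-(\mathrm{Id}-B_\pm^q)^q.$$
2. If $n\ge8q^2$, define $u(x)=(1-\eta(x/n))H_+t(x)+\eta(x/n)H_-t(x)$ for integers $-n\le x\le n+N$. Otherwise let $u$ be the polynomial interpolating $t$ at the first $q$ lags.
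3. Let $P_j$ interpolate $u$ at $j,\dots,j+N$. For $-n\le j<n$ and $\theta\in[0,1]$, define
$$g(j+\theta)=P_j(j+\theta)+\eta(\theta-\tfrac12)(P_{j+1}-P_j)(j+\theta).$$
4. **Return** $\mathbf A^\star=\mathbf A(g)$.

In the first case of step 2, $H_\pm t(x)$ reads only lags from $x\pm q$ to $x\pm q^2\tau$, and $q^2\tau\le n/8$. So every term with a nonzero weight is defined. With running sums, the algorithm takes $O(n)$ operations.

### 3.3 Searching for the Sparse Component

For an integer $\ell\le n$, the *windows at scale $\ell$* are the sets $D\cap[(b-2)\ell,(b+2)\ell]$. They are indexed by the integers $b$ for which $((b-1)\ell,(b+1)\ell)$ meets $D$. Each has between $\ell$ and $5\ell$ points, and each lag lies in at most five of them. For $Z\subseteq D$ define the linear space
$$\mathcal V_Z=\{\mathbf T(g)+\mathbf{WMW}^\top:\ g=0\text{ on }D\setminus Z,\ \mathbf M\text{ Toeplitz}\}.$$
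The constants $c$ and $C_1$ below depend only on $N$ and come from Lemmas 2 and 8.

**Algorithm 2: Sparse Plus SKI Decomposition**

1. **Given** $\mathbf T=\mathbf T(t)$, an integer $m\ge1$ and $\delta\in(0,1]$. If $m>cn/2$, return $(\mathbf T,\mathbf 0)$.
2. Set $\ell_j=2^j\min\{n,\lceil h^{2q/(2q-1)}\rceil\}$. Let $J\ge0$ be least with $c\ell_J\ge m$, so that $\ell_J\le n$. Set $\beta=C_1(J+1)\sqrt m$.
3. For $j=0,\dots,J$:
   - On each window $I$ at scale $\ell_j$, find a polynomial $P_I$ minimizing $\sum_{x\in I}|t(x)-P_I(x)|$.
   - Mark the $\lceil30m/c\rceil$ pairs $(I,x)$, $x\in I$, with largest $|t(x)-P_I(x)|$, or all pairs if there are fewer. Let $Z_j$ be the set of lags in marked pairs.
   - Call $I$ *crowded* if $|I\cap Z_j|>c\ell_j$.
4. Let $\Lambda$ be the union of all $Z_j$ and all crowded windows. Let $I$ now range over singletons of $D$ and windows at scales $\ell_j$, $j<J$. Over $\mathbf R_0\in\mathcal V_\Lambda$ and $\mathbf R_I\in\mathcal V_I$, minimize
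$$V=\max\Big\{\Big\|\mathbf T-\mathbf R_0-\sum_I\mathbf R_I\Big\|_2,\ \frac1\beta\sum_I\sqrt{|I|}\,\|\mathbf R_I\|_2\Big\}.$$
5. Discard the terms with $\mathbf R_I=\mathbf 0$. If $V>0$, set $\gamma=3\beta\log(8n)/(\delta^2V)$ and $\pi_I=\min\{1,\gamma\|\mathbf R_I\|_2/\sqrt{|I|}\}$. Draw independent $\xi_I\sim\mathrm{Bernoulli}(\pi_I)$, redrawing until
$$\Big\|\sum_I(\xi_I/\pi_I-1)\mathbf R_I\Big\|_2\le\delta V\quad\text{and}\quad\sum_I\xi_I|I|\le4\gamma\beta V.$$
6. **Return** $(\widehat{\mathbf S},\widehat{\mathbf A})$, obtained by collecting the two kinds of terms in $\mathbf R_0+\sum_I(\xi_I/\pi_I)\mathbf R_I=\widehat{\mathbf S}+\mathbf W\widehat{\mathbf A}\mathbf W^\top$.

Steps 3 and 4 are linear programs and one semidefinite program, all of polynomial size. We treat them as solved exactly. An additive error $\zeta$ in the value of the semidefinite program adds at most $2\zeta$ to the final error.

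## 4 Theory

Section 4.1 improves (1) for the same approximation. Section 4.2 drops smoothness and adds the lower bound. Section 4.3 drops identifiability.

### 4.1 Spectral Norm Error of the Sampled Core

**Theorem 1.** *Let $k\in C^N[-n,n]$ with $k^{(N)}$ absolutely continuous, and let $\mathbf T=\mathbf T(k)$, $\mathbf A=\mathbf A(k)$. Then*
$$\|\mathbf E_{SKI}\|_2\le2\|\mathbf T-\mathbf{WAW}^\top\|_2\lesssim h^q\|\mathcal K_{k^{(q)}}\|\le h^q\min\Big\{n\|k^{(q)}\|_\infty,\ \|k^{(q)}\|_1,\ \sup_\xi|\xi|^q|\hat k(\xi)|\Big\},$$
*where $\hat k$ is the Fourier transform of any integrable extension of $k$. If instead $k^{(N-1)}$ is absolutely continuous and $k^{(N)}$ has finite total variation, then $\|\mathbf T-\mathbf{WAW}^\top\|_2\lesssim h^q\operatorname{Var}(k^{(N)})$.*

*Proof.* See Appendix A. ∎

The first entry of the minimum recovers the order of [2], and the other two carry no factor of $n$. The proof uses only that the weights are bounded, local and exact on polynomials. It therefore also covers cubic convolution, with $q=3$.

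The time-warped kernel implemented in [1] has kinks and can jump at the origin. It too has an error bound with no factor of $n$.

**Corollary 1.** *Let $N=1$, $0<\lambda<1$ and $k(x)=f(\operatorname{sign}(x)\lambda^{|x|})$, with $f$ continuous and piecewise linear on $[-1,1]$. Then*
$$\|\mathbf T-\mathbf{WAW}^\top\|_2\lesssim h\|f\|_\infty+h^2\log(1/\lambda)\big(\|f'\|_\infty+\operatorname{Var}(f')\big).$$

*Proof.* See Appendix A. ∎

### 4.2 The Spectral Modulus Determines the Error

**Theorem 2.** *Let $h\ge2q$ and let $\mathbf T$ be any real $n\times n$ Toeplitz matrix. Then*
$$\|\mathbf T-\mathbf{WA}^\star\mathbf W^\top\|_2\asymp\omega(\mathbf T)\asymp\min_{\mathbf X\in\mathbb R^{r\times n}}\|\mathbf T-\mathbf{WX}\|_2,$$
*and for every $\mathbf M\in\mathbb R^{r\times r}$,*
$$\|\mathbf T-\mathbf{WMW}^\top\|_2\asymp\omega(\mathbf T)+h\|\mathbf M-\mathbf A^\star\|_2.$$
*In particular, for every kernel $k$,*
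$$\|\mathbf E_{SKI}\|_2+\sigma_{r+1}(\mathbf T)\asymp\omega(\mathbf T)+h\|\mathbf A-\mathbf A^\star\|_2.$$

*Proof.* See Appendix B. ∎

No choice of core avoids the first term. The second is aliasing, and Algorithm 1 removes it. Requiring the core to be Toeplitz, which is what makes SKI fast, costs only a constant factor.

When the frequency response is roughly decreasing, we can compare SKI with all rank $r$ matrices.

**Corollary 2.** *Let $h\ge2q$ and $t(x)=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)e^{\mathrm ix\theta}d\theta$ be real. Suppose $\phi(|\theta|)\le\operatorname{Re}f(\theta)\le|f(\theta)|\le K\phi(|\theta|)$ for an integrable nonincreasing $\phi\ge0$. Then*
$$\|\mathbf T-\mathbf{WA}^\star\mathbf W^\top\|_2\lesssim K\max_{1\le j\le r+1}(j/r)^q\sigma_j(\mathbf T).$$

*Proof.* See Appendix B. ∎

So if $\sigma_j\lesssim(r/j)^q\sigma_{r+1}$ for $j\le r$, SKI is within a factor $O(K)$ of the optimal rank $r$ error.

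### 4.3 The Sparse Component Need Not Be Identifiable

Let $\mathrm{OPT}_m$ be the minimum of $\|\mathbf T-\mathbf S-\mathbf{WMW}^\top\|_2$ over Toeplitz $\mathbf M$ and Toeplitz $\mathbf S$ with at most $m$ nonzero diagonals. It is attained, being a distance to a finite union of subspaces.

**Theorem 3.** *Let $h\ge2q$. For every real Toeplitz $\mathbf T$, Algorithm 2 returns Toeplitz matrices $\widehat{\mathbf S},\widehat{\mathbf A}$ with*
$$\|\mathbf T-\widehat{\mathbf S}-\mathbf W\widehat{\mathbf A}\mathbf W^\top\|_2\le(1+\delta)\,\mathrm{OPT}_m.$$
*The matrix $\widehat{\mathbf S}$ has $O\big(m\delta^{-2}\log n\,\log^2(2+m/h)\big)$ nonzero diagonals. The expected number of draws in step 5 is at most two.*

*Proof.* See Appendix C. ∎

Suppose $\mathbf T=\mathbf T_{\rm sparse}+\mathbf T(k)$, with $k$ as in Theorem 1 and $m$ sparse diagonals of any size and position. Given only $\mathbf T$, the algorithm achieves error $O(h^q\|\mathcal K_{k^{(q)}}\|)$. This holds for all such splittings at once, so uniqueness plays no role.

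## 5 Examples

We run no experiments, and instead compare the bounds on explicit kernels. Assume $h\ge2q$, $r>q$ and $2r+1\le n$.

| Kernel | Bound (1), at least | Entrywise bound as in [2] | Theorem 1 |
|---|---|---|---|
| Fixed smooth $k$, $0\ne k^{(q)}\in L^1\cap L^\infty(\mathbb R)$ | $n\sqrt r\,h^q$ | $nh^q$ | $h^q$ |
| Decay bias $\lambda^{\lvert x\rvert}$, $N=1$ | does not apply | derivative bound does not apply | $h^2\log(1/\lambda)$ |
| $\sum_{\lvert l\rvert\le r}e^{2\pi\mathrm ilx/n}$ | $nr^{3/2}$ | $nr$ | $n$ |
| $Lx^q/q!$ | $n\sqrt r\,Lh^q$ | $nLh^q$ | $nLh^q$ |

*Table 1: Orders of the error bounds. Constants in the first row also depend on $k$.*

In the third row, $L\asymp rh^{-q}$ and $\|\mathcal K_{k^{(q)}}\|=n(2\pi r/n)^q$. The matrix $\mathbf T$ is circulant with $2r+1$ singular values equal to $n$, so no rank $r$ matrix beats Theorem 1 by more than a constant.

In the fourth row, $\mathbf T$ has rank at most $q+1\le r$, and steps $d_i=\lfloor h/(2q)\rfloor$ give $\omega(\mathbf T)\gtrsim nLh^q$. Hence $\|\mathbf E_{SKI}\|_2\asymp nLh^q$, and no bound in terms of $L$ alone can improve on that order.

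Finally, $k(x)=(1-|x|)_+$ makes both $\mathbf T$ and $\mathbf A$ identity matrices. The rows of $\mathbf W$ sum to one, so the sampled core has error at least $n/r-1$. The filtered core has error $O(1)$, because $\omega(\mathbf T)\le2^q$.

## 6 Conclusion

The SKI error of a Toeplitz matrix equals, up to constants, its spectral modulus plus an aliasing term that can be removed in linear time. The same characterization gives a near-optimal sparse plus SKI decomposition without identifiability. Our results are one dimensional and the constants are not optimized. Algorithm 2 uses more diagonals than the decomposition it competes with and does not run in linear time. We also do not show that gradient training finds such a decomposition.

# Appendix

## A Proofs Related to Theorem 1

Lemma 1 factors the interpolation error through $\mathcal K_{k^{(q)}}$. The theorem and its corollary follow from it. Define the functionals $\mathrm{ev}_i(f)=f(i)$, $w_i(f)=\sum_a\mathbf W_{ia}f(p_a)$ and $\rho_i=\mathrm{ev}_i-w_i$.

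**Lemma 1.** *Let $k^{(N)}$ be absolutely continuous and let $\nu$ be $\mathrm{ev}$ or $w$. The matrix with entries $(\rho_i\otimes\nu_j)[k(x-y)]$ has norm $\lesssim h^q\|\mathcal K_{k^{(q)}}\|$.*

*Proof.* Let $U_i=[0,n]\cap[i-Nh,i+Nh]$, an interval of length $\asymp h$. Since $\rho_i$ annihilates polynomials, its Peano kernel $G_i(x)=\rho_i[(\cdot-x)_+^N]/N!$ vanishes outside $U_i$. Also $|G_i|\lesssim h^N$ and $|G_i'|\lesssim h^{N-1}$. Taylor's formula with integral remainder gives
$$\rho_i(f)=\int G_if^{(q)}\qquad\text{and}\qquad\rho_i(f)=-\int G_i'f^{(N)},$$
when $f^{(N)}$, respectively $f^{(N-1)}$, is absolutely continuous.

For $z\in U_j=[a,b]$ we have
$$f(z)=\frac1{b-a}\int_a^bf+\int_a^b\Big(\frac{y-a}{b-a}-\mathbf 1_{y>z}\Big)f'(y)\,dy.$$
Thus $\nu_j(f)=\int\varphi_jf+\int\psi_jf'$, with $\varphi_j,\psi_j$ supported on $U_j$, $|\varphi_j|\lesssim1/h$ and $|\psi_j|\lesssim1$. Apply this in $y$. Then apply the two formulas for $\rho_i$ to $k(\cdot-y)$ and $-k'(\cdot-y)$ respectively. This gives
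$$(\rho_i\otimes\nu_j)[k(x-y)]=\langle G_i,\mathcal K_{k^{(q)}}\varphi_j\rangle+\langle G_i',\mathcal K_{k^{(q)}}\psi_j\rangle.$$

Each point lies in $O(h)$ of the sets $U_i$. If functions $F_i$ are supported on $U_i$ and bounded by $M$, the Schur test therefore bounds the map $f\mapsto(\langle F_i,f\rangle)_i$ from $L^2$ to $\ell_2$ by $O(Mh)$. So the two matrices above have norms at most $\|\mathcal K_{k^{(q)}}\|$ times $O(h^{N+1}\cdot1)$ and $O(h^N\cdot h)$. ∎

*Proof of Theorem 1.* The matrix $\mathbf{WAW}^\top$ has rank at most $r$, so $\|\mathbf T-\mathbf T_{r,opt}\|_2\le\|\mathbf T-\mathbf{WAW}^\top\|_2$. This gives the first inequality. Next,
$$(\mathbf T-\mathbf{WAW}^\top)_{ij}=(\rho_i\otimes\mathrm{ev}_j+w_i\otimes\rho_j)[k(x-y)].$$
Lemma 1 bounds the first term. Applied to $k(-\,\cdot)$, it bounds the transpose of the second.

The Schur test gives the first two entries of the minimum. For the third, integration by parts gives $\mathcal K_{k^{(q)}}f=k*f^{(q)}$ on $[0,n]$ for $f\in C_c^\infty(0,n)$, and we apply Plancherel's theorem.

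If $k^{(N)}$ has finite variation, extend it by constants, mollify it and integrate $N$ times. The resulting smooth kernels converge uniformly to $k$, and their $q$th derivatives have $L^1$ norm at most $\operatorname{Var}(k^{(N)})$. The bound passes to the limit. ∎

*Proof of Corollary 1.* Let $a=\log(1/\lambda)$. On each half-line, $k'(x)=\mp a\,yf'(y)$ with $y=\operatorname{sign}(x)\lambda^{|x|}$ monotone in $x$. There $k'$ has supremum and variation at most $a(\|f'\|_\infty+\operatorname{Var}f')$.

Obtain $k_1$ from $k$ by replacing its graph over $[-h,h]$ with the chord. Then
$$\operatorname{Var}(k_1')\lesssim\|f\|_\infty/h+a(\|f'\|_\infty+\operatorname{Var}f'),$$
and Theorem 1 applies to $k_1$. The rest, $k_2=k-k_1$, is bounded by $2\|f\|_\infty$ and vanishes for $|x|\ge h$. So $\mathbf A(k_2)$ is $k_2(0)$ times the identity, and both $\mathbf T(k_2)$ and $\mathbf{WA}(k_2)\mathbf W^\top$ have norm $\lesssim h\|f\|_\infty$. ∎

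## B Proofs Related to Theorem 2

Lemmas 2 and 3 collect elementary facts about polynomials and Toeplitz blocks. Lemma 4 analyzes the filter and Lemma 5 gives the lower bound. We write $\|f\|_Z=(\sum_{x\in Z}f(x)^2)^{1/2}$.

**Lemma 2.** *Let $I$ be an interval of $\ell\ge q$ integers and $P$ a polynomial. For real $x$ within $2q\ell$ of $I$ and $j\ge0$,*
$$|P^{(j)}(x)|\lesssim\ell^{-j-1}\sum_I|P|\le\ell^{-j-1/2}\|P\|_I.$$
*There is $c=c(N)\in(0,1]$ such that any set of at most $3c\ell$ points of $I$ carries at most a quarter of $\sum_I|P|$ and at most a quarter of $\sum_IP^2$.*

*Proof.* With $d=\lfloor\ell/q\rfloor\asymp\ell$, the interval contains $d$ disjoint progressions with $q$ terms and step $d$. Lagrange's formula bounds $|P^{(j)}(x)|$ by $O(\ell^{-j})$ times the sum of $|P|$ over any one of them. Average over the progressions. The last claim follows from the case $j=0$. ∎

For a sequence $u$ on an integer interval, let $|u|_*$ be the largest spectral norm of a block $(u(x-y))_{x\in X,y\in Y}$. Here $X,Y$ range over integer intervals with $X-Y$ inside the domain of $u$. A one-column block shows that $|u|_*$ dominates the $\ell_2$ norm.

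**Lemma 3.**

1. *A filter $u\mapsto\sum_da_du(\cdot+d)$ increases $|u|_*$ by at most the factor $\sum_d|a_d|$.*
2. *Multiplication by $\int e^{\mathrm i\xi x}a(\xi)\,d\xi$ increases $|u|_*$ by at most the factor $\|a\|_1$.*
3. *If $u$ lists the diagonals of an $a\times b$ Toeplitz matrix $\mathbf U$ with $a\le b\le2a$, then $|u|_*\le6\|\mathbf U\|_2$.*

*Proof.* Shifts and restrictions do not increase $|u|_*$, which gives 1). Multiplying $u$ by $e^{\mathrm i\xi x}$ multiplies each block by diagonal unitary matrices, which gives 2).

For 3), a block has $|X|+|Y|\le a+b$. It therefore splits into at most six blocks with at most $a$ rows and $b$ columns. For each of these, the shifts placing its rows in $[1,a]$ form a nonempty integer interval, as do those placing its columns in $[1,b]$. The two intervals meet because its lags lie in $[1-b,a-1]$. So each is a submatrix of $\mathbf U$. ∎

**Lemma 4.** *Let $h\ge2q$ and $\omega=\omega(\mathbf T(t))$. The sequence $u$ of Algorithm 1 satisfies $|t-u|_*\lesssim\omega$ on $D$ and $|\Delta^qu|_*\lesssim h^{-q}\omega$ on $[-n,n-1]$.*

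*Proof.* If $n<8q^2$, then $\Delta^qu=0$ and $t-u$ is recovered from $\Delta^qt$ by $q$ cumulative sums of bounded length. So let $n\ge8q^2$. Then $\tau\asymp h$ and $q\tau\le n/2$. By Lemma 3(3), $|\Delta_{d_1}\cdots\Delta_{d_q}t|_*\le6\omega$ whenever all $d_i\le\tau$.

We have
$$\mathrm{Id}-H_\pm=(\mathrm{Id}+B_\pm+\dots+B_\pm^{q-1})^q(\mathrm{Id}-B_\pm)^q.$$
Up to sign, the last factor is an average of shifts of such differences. Also $H_\pm$ is $B_\pm^q$ times a filter of $\ell_1$ norm $O(1)$, and $\Delta B_\pm$ is a shift of $\tau^{-1}\Delta_\tau$. Hence
$$|(\mathrm{Id}-H_\pm)t|_*\lesssim\omega,\qquad|\Delta^qH_\pm t|_*\lesssim h^{-q}\omega, \tag{2}$$
and the filter $\Delta^jH_\pm$ has $\ell_1$ norm $\lesssim h^{-j}$ for $0\le j\le q$.

For $x\le-n/4$ we have $u=H_+t$, and for $x\ge n/4$ we have $u=H_-t$. On these two ranges (2) gives both claims. On $[-n/2,n/2]$, write $u=H_+t+\eta_nv$, where $\eta_n(x)=\eta(x/n)$ and
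$$v=H_-t-H_+t=H_-(\mathrm{Id}-H_+)t-H_+(\mathrm{Id}-H_-)t.$$
The last form gives $|\Delta^jv|_*\lesssim h^{-j}\omega$ for $0\le j\le q$. Since
$$\Delta^j\eta_n(x)=\frac1{2\pi}\int e^{\mathrm i\xi x/n}(e^{\mathrm i\xi/n}-1)^j\hat\eta(\xi)\,d\xi,$$
multiplication by $\Delta^j\eta_n$ costs a factor $\lesssim n^{-j}\le h^{-j}$, by Lemma 3(2). The Leibniz rule
$$\Delta^q(\eta_nv)(x)=\sum_j\binom qj\Delta^j\eta_n(x)\,\Delta^{q-j}v(x+j)$$
now gives both claims on this third range.

Finally, any block splits into $O(1)$ blocks whose lags span at most $n/8$. Each such lag interval, extended by $q\le n/8$ to the right, lies in one of the three ranges. ∎

**Lemma 5.** *Let $h\ge2q$. Then $\sigma_r(\mathbf W)\gtrsim\sqrt h$, and $\omega(\mathbf T)\lesssim\|\mathbf T-\mathbf{WX}\|_2$ for every $\mathbf X$.*

*Proof.* The interpolation nodes change only at the breakpoints $p_a+qh/2$, $1\le a\le r-q$. These cut $(0,n]$ into left-open pieces of length at least $h$. On each piece, $\mathbf{Wx}$ is the polynomial taking the value $x_a$ at each of its nodes $p_a$. Lemma 2 gives $x_a^2\lesssim h^{-1}\|\mathbf{Wx}\|_{\rm piece}^2$. Every inducing point is a node of some piece, so summing proves the first claim.

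Let $\varepsilon=\|\mathbf T-\mathbf{WX}\|_2$. Let $\mathbf U$ be the matrix in Definition 1, first with $\bar d\le h/2$. Call row $i$ *good* if $i$ and $i+\bar d$ lie in one piece. At a good row, the $q$-fold row difference annihilates $\mathbf{WX}$. So the good rows of $\mathbf U$ are differences of rows of $\mathbf T-\mathbf{WX}$, and together have norm at most $2^q\varepsilon$.

If row $i$ is bad, there is a breakpoint $b$ with $i\le b<i+\bar d$. Since $2\bar d\le h$, both $i+\bar d$ and $i-\bar d$ are good rows. Because $\mathbf U$ is Toeplitz,
$$\mathbf U_{ij}=\mathbf U_{i+\bar d,\,j+\bar d}\quad(j\le n/2),\qquad\mathbf U_{ij}=\mathbf U_{i-\bar d,\,j-\bar d}\quad(j>n/2).$$
The bad rows thus consist of two submatrices of the good rows, and $\|\mathbf U\|_2\le3\cdot2^q\varepsilon$.

For general steps, each $\Delta_d$ with $d\le h$ is a sum of at most $4q$ shifted differences with steps at most $\lfloor h/(2q)\rfloor$. So $\mathbf U$ is a sum of at most $(4q)^q$ submatrices of matrices already bounded. ∎

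*Proof of Theorem 2.* The function $g$ of Algorithm 1 equals $P_j$ near each integer $j$. It is therefore smooth and $g(j)=u(j)$. Comparing values at $j+1,\dots,j+q$ gives
$$(P_{j+1}-P_j)(j+\theta)=\Delta^qu(j)\binom{\theta-1}{N}.$$
Hence $g^{(q)}(j+\theta)=\alpha(\theta)\Delta^qu(j)$ for a fixed bounded function $\alpha$.

For $\theta,\theta'\in[0,1)$, the matrix $(g^{(q)}(i+\theta-j-\theta'))_{0\le i,j<n}$ is thus a bounded multiple of a block of $\Delta^qu$. Integrating over $\theta,\theta'$ and using Cauchy–Schwarz gives $\|\mathcal K_{g^{(q)}}\|\lesssim|\Delta^qu|_*$. By Theorem 1 and Lemma 4,
$$\|\mathbf T-\mathbf{WA}^\star\mathbf W^\top\|_2\le|t-u|_*+\|\mathbf T(g)-\mathbf{WA}(g)\mathbf W^\top\|_2\lesssim\omega(\mathbf T).$$
With Lemma 5 this proves the first display of the theorem.

All singular values of $\mathbf W$ are $\asymp\sqrt h$, so $\|\mathbf W(\mathbf M-\mathbf A^\star)\mathbf W^\top\|_2\asymp h\|\mathbf M-\mathbf A^\star\|_2$. Put $\varepsilon=\|\mathbf T-\mathbf{WMW}^\top\|_2$. The triangle inequality gives
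$$\varepsilon\lesssim\omega(\mathbf T)+h\|\mathbf M-\mathbf A^\star\|_2\lesssim\omega(\mathbf T)+\varepsilon,$$
and $\omega(\mathbf T)\lesssim\varepsilon$ by Lemma 5. This proves the second display. For $\mathbf M=\mathbf A$ we have $\varepsilon\le\|\mathbf E_{SKI}\|_2+\sigma_{r+1}(\mathbf T)\le3\varepsilon$, which proves the third. ∎

*Proof of Corollary 2.* For a real unit vector $\mathbf x$ let $\hat x(\theta)=\sum_lx_le^{-\mathrm il\theta}$. Then
$$\frac1{2\pi}\int\phi(|\theta|)|\hat x|^2\le\mathbf x^\top\mathbf{Tx}\le\|\mathbf{Tx}\|_2. \tag{3}$$
Take $\mathbf x$ in the span of the first $j$ eigenvectors of the $n\times n$ tridiagonal matrix $(-1,2,-1)$. Then $\frac1{2\pi}\int4\sin^2(\theta/2)|\hat x|^2\le(\pi j/n)^2$. Since $4\sin^2(\theta/2)\ge4\theta^2/\pi^2$, the range $|\theta|>7j/n$ carries at most a fraction $\pi^4/196<\frac12$ of $\int|\hat x|^2$. By (3) and the min–max principle, $\phi(7j/n)\le2\sigma_j(\mathbf T)$ whenever $7j/n\le\pi$.

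For a matrix $\mathbf U$ in Definition 1 and unit vectors $\mathbf x,\mathbf y$, with $\mathbf y$ padded by zeros,
$$|\mathbf y^\top\mathbf{Ux}|\le\frac K{2\pi}\int\min\{2,h|\theta|\}^q\,\phi(|\theta|)\,|\hat x||\hat y|\,d\theta.$$
By (3) and Cauchy–Schwarz, the range $|\theta|<7/n$ contributes $\lesssim Kr^{-q}\sigma_1$. For other $\theta$ put $j=\min\{r+1,\lfloor n|\theta|/7\rfloor\}$. Then $\min\{2,h|\theta|\}\lesssim j/r$ and $\phi(|\theta|)\le2\sigma_j$. This bounds $\omega(\mathbf T)$ as required, and Theorem 2 finishes the proof. ∎

## C Proofs Related to Theorem 3

Lemma 6 shows that the non-sparse part of an optimal decomposition is close to a polynomial on most windows. Lemma 7 shows that the same holds for the sparse part away from the marked lags. Lemma 8 turns this into a good feasible point for the convex program. We then analyze the sampling step.

Assume $m\le cn/2$, since otherwise step 1 is exact and uses $O(m)$ diagonals. Let $\varepsilon=\mathrm{OPT}_m$ be attained by $\mathbf T(s)$ and $\mathbf M_0$. Let $\Gamma$ be the support of $s$ and put $e=t-s$. By Theorem 2, $\omega(\mathbf T(e))\lesssim\varepsilon$.

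Write $\operatorname{osc}(f,Z)=\min_P\|f-P\|_Z$, with the minimum over polynomials. Let $\mathcal I_j$ be the windows at scale $\ell_j$, and note $\ell_j\ge2q$. Put $\kappa_j=\ell_j^{q-1/2}/h^q$. Then $\kappa_0\lesssim1$. If $J\ge1$ then $\ell_0<n$, so all $\kappa_j\ge1$.

Call $I\in\mathcal I_j$ *heavy* if $|I\cap\Gamma|>c\ell_j$, and *light* otherwise. At most $5m/(c\ell_j)$ windows in $\mathcal I_j$ are heavy, and none in $\mathcal I_J$ is.

**Lemma 6.** *$\sum_{I\in\mathcal I_j}\operatorname{osc}(e,I)^2\lesssim(1+\kappa_j^2)\varepsilon^2$.*

*Proof.* Lemma 4 applied to $e$ gives $u$ with $\|e-u\|_D\lesssim\varepsilon$ and $|\Delta^qu|_*\lesssim h^{-q}\varepsilon$. By bounded overlap, $e-u$ contributes $O(\varepsilon^2)$. It remains to treat $u$.

Let $y=\Delta^Nu$. Let $I^-$ be $I$ without its last $N$ points, and let $\bar y$ be the mean of $y$ on $I^-$. Take the polynomial $P$ with $\Delta^NP=\bar y$ that agrees with $u$ at the first $N$ points of $I$. Then $u-P$ arises from $y-\bar y$ by $N$ cumulative sums, so
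$$\operatorname{osc}(u,I)^2\lesssim\ell_j^{2N}\|y-\bar y\|_{I^-}^2\lesssim\ell_j^{2N-1}\sum_{x<x'\text{ in }I^-}|y(x')-y(x)|^2.$$
For fixed $d$, the vector with entries $y(x+d)-y(x)=\sum_{i=0}^{d-1}\Delta^qu(x+i)$ is a block of $\Delta^qu$ times the all-ones vector of length $d$. Its squared norm is at most $d|\Delta^qu|_*^2$. Summing over windows and $d\le5\ell_j$ gives
$$\sum_I\operatorname{osc}(u,I)^2\lesssim\ell_j^{2N+1}h^{-2q}\varepsilon^2=\kappa_j^2\varepsilon^2.\qquad∎$$

**Lemma 7.** *$\sum_{I\in\mathcal I_j}\operatorname{osc}(s,I\setminus Z_j)^2\lesssim(1+\kappa_j^2)\varepsilon^2$, and $|\Lambda|\lesssim(J+1)m$.*

*Proof.* Let $I$ be light, let $P$ attain $\operatorname{osc}(e,I)$ and put $R=P_I-P$. On $I\cap\Gamma$ use $|t-P_I|\ge|t-P|-|R|$. On $I\setminus\Gamma$, where $t=e$, use $|t-P_I|\ge|R|-|e-P|$. Lemma 2 and the optimality of $P_I$ give
$$\tfrac12\sum_I|R|\le\sum_{I\setminus\Gamma}|R|-\sum_{I\cap\Gamma}|R|\le2\sum_I|e-P|\le2\sqrt{|I|}\operatorname{osc}(e,I).$$
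By Lemma 2 again, $\|R\|_I\lesssim\operatorname{osc}(e,I)$. Hence $\|t-P_I\|_{I\setminus\Gamma}\lesssim\operatorname{osc}(e,I)$.

At most $25m/c+5m\le30m/c$ pairs $(I,x)$ have $I$ heavy or $x\in\Gamma$. Deleting the marked pairs leaves a sum of squares no larger than deleting these does. So
$$\sum_I\|t-P_I\|_{I\setminus Z_j}^2\lesssim\sum_I\operatorname{osc}(e,I)^2.$$
Since $s=t-e$, Lemma 6 gives the first claim. The crowded windows in $\mathcal I_j$ have total size at most $25|Z_j|/c\lesssim m$, which gives the second. ∎

**Lemma 8.** *If $C_1=C_1(N)$ is large enough, the optimal value in step 4 satisfies $V\le\varepsilon$, and every $I$ in that step has $\sqrt{|I|}\le\beta$.*

*Proof.* For $I\in\mathcal I_j$ let $Q_I=0$ if $I$ is light. Otherwise let $Q_I$ attain $\operatorname{osc}(s,I\setminus Z_j)$. Put $a_I=\|s-Q_I\|_{I\setminus Z_j}$.

Suppose $I$ is light and not crowded, and let $P$ attain $\operatorname{osc}(s,I\setminus Z_j)$. The set $I\cap(\Gamma\cup Z_j)$ has at most $2c\ell_j$ points, and $s$ vanishes on the rest of $I$. Lemma 2 gives $\|P\|_I\le2\operatorname{osc}(s,I\setminus Z_j)$, so $a_I\le3\operatorname{osc}(s,I\setminus Z_j)$. This last bound is trivial for heavy windows. By Lemma 7,
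$$\sum_{I\in\mathcal I_j\text{ not crowded}}a_I^2\lesssim(1+\kappa_j^2)\varepsilon^2. \tag{4}$$

Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For the window $I\in\mathcal I_j$ with index $b$, put $\chi_I(x)=\chi(x/\ell_j-b)$. Let $s_j=\sum_{I\in\mathcal I_j}\chi_IQ_I$. Since $s_J=0$, on $D$ we have
$$s=(s-s_0)+\sum_{j<J}\ \sum_{I\in\mathcal I_j,\ I'\in\mathcal I_{j+1}}g_{II'},\qquad g_{II'}=\chi_I\chi_{I'}(Q_I-Q_{I'}). \tag{5}$$

*The first term.* It is supported on $\Gamma$ and the heavy windows of $\mathcal I_0$, hence on $O(m)$ lags. By convexity, $|s-s_0|^2\le\sum_{I\in\mathcal I_0}\chi_I|s-Q_I|^2$. A lag outside $\Lambda$ is not in $Z_0$ and lies in no crowded window. So (4) gives $\|s-s_0\|_{D\setminus\Lambda}\lesssim\varepsilon$.

For $x\notin\Lambda$, let $\mathbf R_{\{x\}}$ be the single diagonal at lag $x$ with value $(s-s_0)(x)$. By Cauchy–Schwarz,
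$$\sum_{x\notin\Lambda}\|\mathbf R_{\{x\}}\|_2\lesssim\sqrt m\,\varepsilon.$$

*The other terms.* If $I$ or $I'$ is crowded, then $g_{II'}$ vanishes on $D\setminus\Lambda$. Call the pair *active* if neither is crowded and $g_{II'}(x)\ne0$ for some $x\in D$. An active pair contains a heavy window, and each window belongs to $O(1)$ active pairs. So level $j$ has $O(m/\ell_j)$ active pairs.

For an active pair, $I\cap I'$ contains $D\cap[x-\ell_j,x+\ell_j]$ and so has at least $\ell_j$ points. At most $3c\ell_j$ of them lie in $Z_j\cup Z_{j+1}$. Lemma 2 gives $\|Q_I-Q_{I'}\|_{I\cap I'}\le2(a_I+a_{I'})$. Its derivative bounds and the Leibniz rule then give
$$\|g_{II'}^{(q)}\|_{L^1(\mathbb R)}\lesssim\ell_j^{1/2-q}(a_I+a_{I'}).$$
By Theorem 1, the matrix $\mathbf R_{II'}=\mathbf T(g_{II'})-\mathbf{WA}(g_{II'})\mathbf W^\top\in\mathcal V_I$ has norm $\lesssim(a_I+a_{I'})/\kappa_j$. Summing over the active pairs of level $j$, Cauchy–Schwarz and (4) give
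$$\sum\sqrt{|I|}\,\|\mathbf R_{II'}\|_2\lesssim\frac{\sqrt{\ell_j}}{\kappa_j}\sqrt{\frac m{\ell_j}}\;\kappa_j\varepsilon=\sqrt m\,\varepsilon.$$

*The feasible point.* For each window let $\mathbf R_I$ be the sum of its active $\mathbf R_{II'}$, and set the unused variables to zero. Define
$$\mathbf R_0=\mathbf T(s)+\mathbf{WM}_0\mathbf W^\top-\sum_I\mathbf R_I,$$
where the sum includes the singletons. The unused parts of (5) vanish outside $\Lambda$, so $\mathbf R_0\in\mathcal V_\Lambda$. The first entry of the maximum in step 4 equals $\varepsilon$. Also $\sum_I\sqrt{|I|}\|\mathbf R_I\|_2\lesssim(J+1)\sqrt m\,\varepsilon$, so the second is at most $\varepsilon$ for large $C_1$.

Finally, windows with $j<J$ have $|I|\le5\ell_j<5m/c$. Thus $\sqrt{|I|}\le\beta$ once $C_1^2\ge5/c$. ∎

*Proof of Theorem 3.* If $V=0$, then $\mathbf T=\mathbf R_0$ and Lemma 7 gives the count. So let $V>0$.

We use the matrix Bernstein inequality [17, Theorem 1.6] in the following form. If $\mathbf X_I$ are independent mean-zero $n\times n$ matrices with $\|\mathbf X_I\|_2\le R$ and $\sum_I\mathbb E\|\mathbf X_I\|_2^2\le v$, then
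$$\Pr\Big(\Big\|\sum_I\mathbf X_I\Big\|_2\ge z\Big)\le2n\exp\Big(-\frac{z^2/2}{v+Rz/3}\Big).$$

Take $\mathbf X_I=(\xi_I/\pi_I-1)\mathbf R_I$, which vanishes if $\pi_I=1$. For the other terms,
$$\|\mathbf X_I\|_2\le\frac{\sqrt{|I|}}\gamma\le\frac\beta\gamma,\qquad\sum_I\mathbb E\|\mathbf X_I\|_2^2\le\frac1\gamma\sum_I\sqrt{|I|}\,\|\mathbf R_I\|_2\le\frac{\beta V}\gamma.$$
With $z=\delta V$, the first test in step 5 fails with probability at most $2n\exp(-3\delta^2V\gamma/(8\beta))\le\frac14$. Since $\mathbb E\sum_I\xi_I|I|\le\gamma\beta V$, the second fails with probability at most $\frac14$ by Markov's inequality. Each draw is therefore accepted with probability at least $\frac12$.

For an accepted draw, the error is at most $V+\delta V\le(1+\delta)\varepsilon$ by Lemma 8. The number of nonzero diagonals of $\widehat{\mathbf S}$ is at most
$$|\Lambda|+12\beta^2\delta^{-2}\log(8n)\lesssim m\delta^{-2}(J+1)^2\log n.$$
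Since $\ell_0\ge h$, we have $J+1\lesssim\log(2+m/h)$. ∎
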